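# Near-Optimal Pathwise Discretization of Langevin Diffusions from Noisy Function Values

Claude

*Autonomous unpublished manuscript*

## Abstract

Roy, Shen, Balasubramanian and Ghadimi discretize the overdamped and kinetic Langevin diffusions using noisy values of the potential. For both diffusions, at unit noise level, they state oracle complexities $\tilde O(d^2/\epsilon^2)$ with two-point feedback and $\tilde O(d^2/\epsilon^4)$ with one-point feedback. We determine, up to a logarithmic factor, the best possible complexity of any method that, like theirs, stays within root-mean-square distance $\epsilon$ of the diffusion driven by the same Brownian motion. We assume a Hessian between $\frac12 I$ and $2I$, a standard Gaussian start, a fixed time horizon, $d$ larger than a constant, and $\epsilon\le c\sqrt d$.

With one-point noise of variance $\sigma^2$, the complexity is $d^{3/2}/\epsilon+\sigma^2d^{3/2}/\epsilon^3$ for the overdamped diffusion and $d^{4/3}/\epsilon^{2/3}+\sigma^2d^{5/3}/\epsilon^{10/3}$ for the kinetic one. For $\sigma\ge1$ and $\epsilon\le1$, the kinetic diffusion is therefore the harder of the two, which reverses the order for exact oracles. With two-point noise, both noise terms become $\sigma^2d/\epsilon^2$. For $\sigma\ge1$ we also find the complexity at every integer order of smoothness. The lower bounds hold for all adaptive randomized algorithms. They concern approximation of the path, and do not apply to samplers that only match the target law.

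## 1 Introduction

Langevin diffusions are a standard tool for sampling from a density $\pi\propto e^{-f}$ on $\mathbb R^d$. Their drift is $-\nabla f$, but a potential computed by simulation may be available only through noisy values. Roy et al. [RSBG] proposed replacing the gradient in the usual discretizations by a Gaussian-smoothing estimate. They bounded the resulting number of oracle calls and asked for lower bounds.

Their results for strongly convex $f$ are stated in the Wasserstein distance $W_2$. The proofs use synchronous coupling, so they control the distance between the iterates and the diffusion driven by the same Brownian motion. We study the optimal cost of such a *pathwise* guarantee. Three questions motivate us.

- **The exponent of the accuracy.** The one-point rate $\epsilon^{-4}$ in [RSBG] is also the optimal rate for locating the minimizer of $f$ [PT]. Is following a diffusion as hard as optimization?
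- **The choice of diffusion.** With exact gradients, the kinetic diffusion has the cheaper discretizations. In [RSBG] the two diffusions have equal oracle complexity. Which is cheaper under noise?
- **Additional smoothness.** A remark in Section 4 of [RSBG] states, without proof, that one-point complexities approach two-point complexities as $f$ becomes smoother. In what sense is this true?

### 1.1 Preliminaries

Let $W$ be a Brownian motion in $\mathbb R^d$, and let $X_0,V_0\sim N(0,I)$, all independent. The two diffusions are

$$dX_t=-\nabla f(X_t)\,dt+\sqrt2\,dW_t, \tag{1}$$

$$dX_t=V_t\,dt,\qquad dV_t=-2V_t\,dt-\nabla f(X_t)\,dt+2\,dW_t. \tag{2}$$

We set $p=2$ for the overdamped diffusion (1) and $p=1$ for the kinetic diffusion (2). In a short time $t$, the position moves a distance of order $\sqrt d\,t^{1/p}$.

**Assumption 1.1.** For an integer $\beta\ge2$, the potential is in $C^\beta(\mathbb R^d)$, with $\frac12I\preceq\nabla^2f\preceq2I$ and $\|\nabla f(0)\|\le\sqrt d$. If $\beta\ge3$, then also $\|\nabla^\beta f\|\le1$ everywhere, in operator norm.

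The case $\beta=2$ is the strongly log-concave setting of [RSBG] at a fixed condition number. Throughout, the positive constants $c,C,d_0$ depend only on $\beta$, and $\Lambda=\log(\sqrt d/\epsilon)$.

A *discretization* receives the problem parameters, $X_0$, $V_0$, the whole path of $W$, and an independent random seed. It calls an oracle at adaptively chosen points of $\mathbb R^d$ and outputs a vector $\hat X$. Its computation is unrestricted.

Let $\mathcal N(T,\epsilon)$ be the infimum of all $N$ with the following property: some discretization makes at most $N$ calls in expectation and achieves $\mathbf E\|\hat X-X_T\|^2\le\epsilon^2$, for every admissible potential and oracle. We write $\mathcal N\approx N_*$ if

$$c\,\Lambda^{-2/3}N_*\le\mathcal N(T,\epsilon)\le C\,T\,N_*\qquad\text{for all } T\ge1,\ d\ge d_0,\ 0<\epsilon\le c\sqrt d. \tag{3}$$

The two sides agree up to logarithms for fixed $T$, and also for the horizon $T\asymp\Lambda$ used in sampling.

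This error criterion is that of Cao, Lu and Wang [CLW], who showed that the kinetic diffusion needs $\Theta(d^{1/3}/\epsilon^{2/3})$ exact gradients.

### 1.2 The Zeroth-order Oracles

We use the two oracle models of [RSBG], indexed by $q\in\{0,1\}$. Each call uses a fresh, independent $\xi$.

**Assumption 1.2 (two-point, $q=0$).** A call at $(x,x')$ returns $F(x,\xi)$ and $F(x',\xi)$. Here $F(\cdot,\xi)\in C^1$, and at every point $\mathbf EF=f$, $\mathbf E\nabla F=\nabla f$ and $\mathbf E\|\nabla F-\nabla f\|^2\le\sigma^2$.

**Assumption 1.3 (one-point, $q=1$).** A call at $x$ returns $F(x,\xi)=f(x)+\xi$, where $\mathbf E\xi=0$ and $\mathbf E\xi^2\le\sigma^2$.

*Earlier discretizations.* For exact function values, Ding and Li [DL] used variance reduction to obtain $W_2$ guarantees. Their cost is $\tilde O(d^{3/2}/\epsilon)$ in the overdamped case with a Lipschitz Hessian, and $\tilde O(d^{4/3}/\epsilon^{2/3}+d^{1/2}/\epsilon)$ in the kinetic case. For one-point noise, Li and Spall [LS] obtained a noise term $\tilde O(\sigma^2d^3/\epsilon^3)$ under their own regularity assumptions. For optimization, lower bounds in the two models are given in [PT, Sh, DJWW]. We know of no published lower bound for discretizing a Langevin diffusion from noisy function values.

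*Paths versus laws.* A sampler need not follow a diffusion. With sub-Gaussian noise and a suitable initialization, Chen et al. [CCDR] sample in total variation using $\tilde O(d\max(1,\sigma^2))$ values, with polylogarithmic dependence on the accuracy. Even an integrator can be more accurate in law than along paths [CCLZ]. Our lower bounds therefore answer the question of [RSBG] for pathwise guarantees only. They limit every improvement obtained by synchronous coupling with (1) or (2), whatever the gradient estimator or integrator.

### 1.3 Our Contributions

For $\beta=2$ and every $\sigma\ge0$, the results are as follows. The last two columns hold in the sense of (3).

| Oracle | Stated in [RSBG], up to logarithms | Overdamped | Kinetic |
|---|---|---|---|
| Two-point | $\max(1,\sigma^2)\,d^2/\epsilon^2$ | $d^{3/2}/\epsilon+\sigma^2d/\epsilon^2$ | $d^{4/3}/\epsilon^{2/3}+\sigma^2d/\epsilon^2$ |
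| One-point | $\max(1,\sigma^2)\,d^2/\epsilon^4$ | $d^{3/2}/\epsilon+\sigma^2d^{3/2}/\epsilon^3$ | $d^{4/3}/\epsilon^{2/3}+\sigma^2d^{5/3}/\epsilon^{10/3}$ |

1. In Section 2 we give one lower bound that covers both diffusions, both oracles and every $\beta$.
2. In Section 3 we give a matching discretization. Its analysis shows that the smoothing bias partly cancels along the path, and more so for (1) than for (2).
3. In Section 4 we derive the table, and improve the $W_2$ guarantees of [RSBG] at fixed condition number.
4. In Section 5 we treat $\beta\ge3$ for $\sigma\ge1$. The one-point exponent of $1/\epsilon$ tends to the two-point exponent. However, smoothness helps only when $\epsilon<d^{-p/4}$, and in that range the two models differ by a factor of at least $d$, up to logarithms.

The proofs are in the supplementary material.

## 2 Oracle Complexity Lower Bounds under Strong Log-concavity

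The rates are governed by one length scale. Let $\mu(r)=\min(1,r\sqrt d)^{\beta-2}$, and let $r_\beta$ solve $\sqrt d\,r^{1+p/2}\mu(r)=\epsilon$. Explicitly,

$$r_2=\Big(\frac{\epsilon^2}{d}\Big)^{\frac1{p+2}},\qquad r_\beta=\begin{cases}r_2,&\epsilon\ge d^{-p/4},\\[2pt] \big(\epsilon^2/d^{\beta-1}\big)^{\frac1{2\beta-2+p}},&\epsilon\le d^{-p/4}.\end{cases} \tag{4}$$

**Theorem 2.1.** Consider either diffusion under Assumption 1.1, with the oracle of Assumption 1.2 or 1.3. For $d\ge d_0$, $0<\epsilon\le c\sqrt d$, $\sigma\ge0$ and $T\ge1$,

$$\mathcal N(T,\epsilon)\ge c\,\Lambda^{-2/3}\left(\frac d{r_\beta^{\,p}}+\frac{\sigma^2d}{\epsilon^2\,r_\beta^{2q}}\right).$$

The bound holds even when the noise is Gaussian with a known law.

**Remark 1 (idea of the proof).** We perturb $\|x\|^2/2$ by a Gaussian random field with correlation length $r\sqrt d$, where $r$ is close to $r_\beta$. The path crosses about $r^{-p}$ regions of that size, and each contributes $d$ unknown gradient coordinates to $X_T$.

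Counting these unknowns is not enough, because the algorithm needs only $d$ sums of them and may query anywhere. We write the covariance kernel as the square of another kernel. Each function value then becomes a rank-one tensor, while the linear response of $X_T$ is far from all tensors of rank $c\,d\,r^{-p}$.

Squares of kernels were used for lower bounds in numerical integration by Vybíral [Vy] and Krieg and Vybíral [KV]. The use of a Gaussian prior to handle adaptive queries is classical [TWW].

## 3 Zeroth-Order Discretizations Attaining the Lower Bound

### 3.1 The Gradient Estimator

Fix a smoothing parameter $\nu\in(0,1]$. If $\beta\ge3$ and $\nu\sqrt d\le c_\beta$, for a sufficiently small constant $c_\beta$, use the weights $\omega_j=(-1)^{j-1}\binom\beta j$ for $1\le j\le\beta$. Otherwise use the single weight $\omega_1=1$.

For $u\sim N(0,I)$ and a current guess $G\in\mathbb R^d$ of the gradient, define

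$$\tilde f(x)=\sum_j\omega_j\,\mathbf Ef(x+j\nu u),\qquad \zeta(x,G)=\Big(\sum_j\omega_j\frac{F(x+j\nu u)-F(x-j\nu u)}{2j\nu}-\langle G,u\rangle\Big)u.$$

Each difference uses one two-point call or two one-point calls. This estimator combines Gaussian smoothing [NS], differences at several scales [Fa], and a running control variate as in [HMR, DL].

**Lemma 3.1.** Under Assumption 1.1 and either oracle, $\mathbf E\zeta(x,G)=\nabla\tilde f(x)-G$, and

$$\mathbf E\|\zeta(x,G)\|^2\le2(d+2)\|\nabla\tilde f(x)-G\|^2+C\,\Xi,\qquad \Xi:=\nu^2d^2+\sigma^2d\,\nu^{-2q}.$$

For $\beta=2$, the pointwise bound on the bias $\nabla\tilde f-\nabla f$ is of order $\nu\sqrt d$. This is the bound used in [RSBG]. The integral of the bias along the diffusion is smaller.

**Lemma 3.2.** Under Assumption 1.1, for either diffusion and $0\le t_0\le t_1\le t_0+1$,

$$\Big\|\int_{t_0}^{t_1}(\nabla\tilde f-\nabla f)(X_t)\,dt\Big\|_{L_2}\le C\sqrt d\,\nu^{1+p/2}\mu(\nu).$$

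**Remark 2.** For (1), the proof is the Itô–Tanaka trick from regularization by noise [FGP]. Poisson-equation correctors have also been used for a smoothed Langevin algorithm in [XZ]. For (2), the gain of $\nu^{1/2}$ is a form of velocity averaging [GLPS]. We obtain it with the stated dependence on $d$ by combining an integration by parts of the type in [Wa] with the $L^2$ bound for the Hilbert transform.

### 3.2 The Algorithm

Let $\alpha=1/(4(d+2))$, and let $(t_k)$ be the arrival times of an independent Poisson process of rate $n$ on $[-1,\infty)$. Evaluating at random times serves the same purpose as in the randomized midpoint method [SL].

Start from $G_{-1}=0$. The vector $G$ is constant between arrivals, and at each arrival we set

$$\zeta_k=\zeta(\hat X_{t_k-},G_{t_k-}),\qquad G_{t_k}=G_{t_k-}+\alpha\zeta_k.$$

During $[-1,0]$ the state is held at $(X_0,V_0)$. For $t\ge0$, the state $\hat X$, or $(\hat X,\hat V)$, solves (1), or (2), with $\nabla f(X_t)\,dt$ replaced by $d\Gamma_t$, where

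$$\Gamma_t=\int_0^tG_s\,ds+\frac1n\sum_{0<t_k\le t}\zeta_k. \tag{5}$$

Between arrivals the equation is linear and is solved exactly. Each arrival costs $O(d)$ arithmetic operations.

**Theorem 3.1.** Let Assumption 1.1 hold, with either oracle and either diffusion. For any $d\ge1$, choosing $n\ge Cd$ and $\nu\in(0,1]$ gives

$$\sup_{t\ge0}\mathbf E\|\hat X_t-X_t\|^2\le C\left(d\,\nu^{2+p}\mu(\nu)^2+d\Big(\frac dn\Big)^{1+2/p}+\frac{\nu^2d^2+\sigma^2d\,\nu^{-2q}}n\right).$$

The expected number of calls up to time $T$ is at most $2\beta n(T+1)$.

## 4 Two-Point and One-Point Settings

**Theorem 4.1 (two-point feedback).** Under Assumption 1.1 with $\beta=2$ and Assumption 1.2, for every $\sigma\ge0$ and in the sense of (3),

$$\mathcal N\approx\frac{d^{3/2}}\epsilon+\frac{\sigma^2d}{\epsilon^2}\quad\text{for (1)},\qquad\mathcal N\approx\frac{d^{4/3}}{\epsilon^{2/3}}+\frac{\sigma^2d}{\epsilon^2}\quad\text{for (2)}.$$

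**Theorem 4.2 (one-point feedback).** Under Assumption 1.1 with $\beta=2$ and Assumption 1.3, for every $\sigma\ge0$ and in the sense of (3),

$$\mathcal N\approx\frac{d^{3/2}}\epsilon+\frac{\sigma^2d^{3/2}}{\epsilon^3}\quad\text{for (1)},\qquad\mathcal N\approx\frac{d^{4/3}}{\epsilon^{2/3}}+\frac{\sigma^2d^{5/3}}{\epsilon^{10/3}}\quad\text{for (2)}.$$

**Remark 3 (noise reverses the order).** Fix $T$ and ignore logarithms. With exact values, the kinetic diffusion is cheaper by the factor $(\sqrt d/\epsilon)^{1/3}$. With one-point noise, $\sigma\ge1$ and $\epsilon\le1$, it is more expensive by the same factor. Informally, a smooth path visits fewer regions, but it also averages out less of the fine structure of $f$. That structure is what one-point noise makes costly to learn.

**Corollary 4.3 (sampling).** Let Assumption 1.1 hold with $\beta=2$, and let $d\ge1$ and $0<\epsilon\le\sqrt d/e$. Let $N_*$ be the rate in Theorem 4.1 or 4.2 for the chosen oracle and diffusion. The algorithm of Section 3.2 returns a point whose law is within $\epsilon$ of $\pi$ in $W_2$, after $O(\Lambda N_*)$ expected calls.

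**Remark 4.** Take $\sigma=1$ and $\epsilon\le1$. The corollary lowers the one-point bound of [RSBG] from $\tilde O(d^2/\epsilon^4)$ to $\tilde O(d^{3/2}/\epsilon^3)$, which is smaller than the noise term of [LS] by a factor $d^{3/2}$. It lowers the two-point bound from $\tilde O(d^2/\epsilon^2)$ to $\tilde O(d^{4/3}/\epsilon^{2/3}+d/\epsilon^2)$. Only second moments of the noise are used.

## 5 Oracle Complexity Results under Higher-order Smoothness

**Theorem 5.1.** Let Assumption 1.1 hold with $\beta\ge3$, and let $\sigma\ge1$. The following hold in the sense of (3).

1. With two-point feedback, the rates are those of Theorem 4.1.
2. With one-point feedback and $\epsilon\ge d^{-p/4}$, the rates are those of Theorem 4.2.
3. With one-point feedback and $\epsilon\le d^{-p/4}$,

$$\mathcal N\approx\frac{\sigma^2d^{\,2-1/\beta}}{\epsilon^{\,2+2/\beta}}\quad\text{for (1)},\qquad\mathcal N\approx\frac{\sigma^2d^{\,2-1/(2\beta-1)}}{\epsilon^{\,2+4/(2\beta-1)}}\quad\text{for (2)}.$$

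**Remark 5.** In part 3, the exponent of $1/\epsilon$ is $2+2/\beta$ for the overdamped diffusion and $2+2/(\beta-\frac12)$ for the kinetic one. For locating the minimizer it is $2+2/(\beta-1)$ [PT]. Thus both diffusions have a smaller exponent than optimization, at every order of smoothness.

**Remark 6.** These exponents tend to $2$, which confirms the remark in [RSBG] as far as $\epsilon$ is concerned. For pathwise guarantees, the remark does not extend to the dimension. In part 3, the ratio of the one-point rate to the two-point rate is of order $r_\beta^{-2}\ge d$ for every $\beta$.

## 6 Discussion

We have found the pathwise oracle complexity of both Langevin diffusions under both noise models of [RSBG], up to a logarithmic factor. We did not track the condition number, and the lower bound leaves out dimensions below $d_0$. The factor $\Lambda^{2/3}$ arises only because the derivatives of the random field must be bounded over a large ball, and a non-Gaussian prior might remove it. Our arguments do not cover the log-Sobolev results of [RSBG], whose proofs compare laws rather than paths.

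---

# Supplementary Material

## A Notations

We write $\|Z\|_{L_2}=(\mathbf E\|Z\|^2)^{1/2}$, and $|J|$ for the Lebesgue measure of $J\subset\mathbb R$. The norm $\|\nabla^jf\|=\sup_{\|v\|=1}|\partial_v^jf|$ equals the multilinear operator norm, because $\nabla^jf$ is symmetric. For $d$-tuples of Hilbert-space vectors, $\langle z,y\rangle=\sum_i\langle z_i,y_i\rangle$, and operators act on each component.

We use Itô's formula, Girsanov's theorem, the Gaussian Poincaré inequality and Dudley's entropy bound. We also use the uniform $L^2$ bound for truncated Hilbert transforms: for $a,b\in L^2(\mathbb R;\mathbb R^d)$ and every $\delta>0$,

$$\Big|\iint_{|t-s|>\delta}\frac{\langle a(s),b(t)\rangle}{t-s}\,ds\,dt\Big|\le C\|a\|_{L^2(\mathbb R)}\|b\|_{L^2(\mathbb R)}. \tag{6}$$

The constant is absolute, as one sees by summing the scalar inequality over coordinates.

## B Proofs for Section 2

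Fix $a\in(0,1]$ and $r\in(0,1]$ with $\log(e/r)\le2\Lambda$. Both are chosen in Section B.5, and the constants before that section do not depend on them. Put

$$\rho=r\sqrt d,\qquad\tau=r^p,\qquad A=\frac{a\rho^2\mu(r)}{\sqrt{d\Lambda}},\qquad\Theta^2=\frac{d\tau}{\rho^2}.$$

### B.1 The random potential

Let $k(x)=e^{-\|x\|^2/(2\rho^2)}$ and $w=k^{1/4}$. In $\mathcal H=L^2(\mathbb R^d)$, let $\Psi(x)$ be the function $k(\cdot-x)$ scaled to unit norm, and let $\Phi(x)=\Psi(x)\otimes\Psi(x)$. Then

$$\langle\Psi(x),\Psi(x')\rangle=k^{1/2}(x-x'),\qquad\langle\Phi(x),\Phi(x')\rangle=k(x-x').$$

Differentiating the first identity gives the operator-norm bound

$$\big\|\big(\langle\partial_i\Psi(x),\partial_j\Psi(x')\rangle\big)_{i,j}\big\|\le C\rho^{-2}\,w(x-x'). \tag{7}$$

Let $\theta$ be an isonormal Gaussian process on $\mathcal H\otimes\mathcal H$, independent of everything else. Let $g(x)=\theta(\Phi(x))$. This field has covariance $k$, and we use its smooth version.

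Let $\chi(x)=\chi_0(\|x\|^2/d)$, where $\chi_0$ is a fixed smooth function with values in $[0,1]$, equal to $1$ on $[0,4]$ and to $0$ on $[9,\infty)$. Then $\|\nabla^j\chi\|\le Cd^{-j/2}\le C\rho^{-j}$ for $j\le\beta$. Our potential is

$$f(x)=\tfrac12\|x\|^2+A\,\chi(x)g(x).$$

**Lemma B.1.** There is an event $E_0$, determined by $\theta$, with $\Pr(E_0)\ge0.9$, on which

$$\sup_x\|\nabla^j(A\chi g)(x)\|\le C_1a\,\rho^{2-j}\mu(r)\qquad(1\le j\le\beta).$$

If $C_1a\le\frac12$, then $f$ satisfies Assumption 1.1 on $E_0$.

*Proof.* For $0\le j\le\beta$, consider the Gaussian process $\rho^j(\partial_v^jg)(\rho x)$, indexed by $\|x\|\le3/r$ and $\|v\|=1$. Its variance is at most $C$. With $u\sim N(0,I)$, its mean squared increment is

$$\mathbf E\big|\langle u,v\rangle^je^{\mathrm i\langle u,x\rangle}-\langle u,v'\rangle^je^{\mathrm i\langle u,x'\rangle}\big|^2\le C(\|x-x'\|+\|v-v'\|)^2.$$

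Its covering number at scale $\delta\le C$ is therefore at most $(C/(r\delta))^{2d}$. By Dudley's bound, the expected supremum of its absolute value is at most $C\sqrt{d\log(e/r)}\le C\sqrt{d\Lambda}$. Markov's inequality and the Leibniz rule give the first claim.

The second claim follows from the cases $j=1,2,\beta$, since $\rho\le\sqrt d$, $\mu(r)\le1$ and $\rho^{2-\beta}\mu(r)\le1$. ∎

From now on, assume $C_1a\le\frac12$.

### B.2 Linearization

Let $Y$ be the position process for the potential $\frac12\|x\|^2$, with the same initial data and Brownian motion as $X$. It is a stationary Gaussian process, independent of $\theta$. Its coordinates are independent, with autocovariance $e^{-|t|}$ if $p=2$ and $(1+|t|)e^{-|t|}$ if $p=1$. Hence

$$Y_t-Y_s\sim N(0,v_{t-s}I),\qquad v_t\asymp\min(|t|,1)^{2/p}.$$

Let $K(t)=e^{-t}$ if $p=2$ and $K(t)=te^{-t}$ if $p=1$. In both cases $0\le K\le1$, $\int_0^\infty K=1$, and $K\ge\frac14$ on $[\frac12,1]$. Variation of constants gives

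$$X_t-Y_t=-A\int_0^tK(t-s)\,\nabla(\chi g)(X_s)\,ds.$$

Define the linear response and its coefficients by

$$Z_t=-A\int_0^tK(t-s)\,\nabla(\chi g)(Y_s)\,ds,\qquad z_i=\int_0^TK(T-t)\,\partial_i(\chi\Phi)(Y_t)\,dt.$$

The $i$th coordinate of $Z_T$ is $-A\,\theta(z_i)$.

**Lemma B.2.** For $d\ge4$, we have $\mathbf E\|z\|^2\le C\Theta^2$ and $\|\mathbf 1_{E_0}(X_T-Y_T-Z_T)\|_{L_2}\le Ca\,A\Theta$.

*Proof.* For $x\ge0$, the quantity $(1+x/d)^{d/2}$ increases with $d$. Thus

$$\mathbf Ew(Y_t-Y_s)=\Big(1+\frac{v_{t-s}}{4r^2d}\Big)^{-d/2}\le\Big(1+\frac{v_{t-s}}{16r^2}\Big)^{-2}\le C\Big(1+\frac{\min(|t-s|,1)}\tau\Big)^{-2}.$$

Consequently, for all $s,t'\ge0$,

$$\int_0^{t'}K(t'-t)\,\mathbf Ew(Y_t-Y_s)\,dt\le C\tau. \tag{8}$$

Differentiating $\chi(x)\chi(x')k(x-x')$ gives

$$\Big|\sum_i\langle\partial_i(\chi\Phi)(x),\partial_i(\chi\Phi)(x')\rangle\Big|\le Cd\rho^{-2}w(x-x').$$

With (8), this yields $\mathbf E\|z\|^2\le C\Theta^2$. The same calculation gives $\|Z_t\|_{L_2}\le CA\Theta$ for every $t$.

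On $E_0$, the field $A\nabla(\chi g)$ is bounded and $C_1a$-Lipschitz, so

$$\|X_t-Y_t-Z_t\|\le C_1a\int_0^tK(t-s)\|X_s-Y_s\|\,ds.$$

The finite number $D=\sup_{t\le T}\|\mathbf 1_{E_0}(X_t-Y_t)\|_{L_2}$ therefore satisfies $D\le CA\Theta+D/2$. Substituting $D\le 2CA\Theta$ into the last display proves the lemma. ∎

### B.3 The linear response has high rank

**Lemma B.3.** Let $d\ge d_0$. There are an event $E_1$ with $\Pr(E_1)\ge\frac34$ and a tuple $y\in(\mathcal H\otimes\mathcal H)^d$, both determined by $Y$, such that the following hold on $E_1$.

(a) $\|z\|\le C\Theta$, $\|y\|\le C\Theta$ and $\langle z,y\rangle\ge c\Theta^2$.

(b) For all $m$ and all $x_1,\dots,x_m\in\mathbb R^d$, the orthogonal projection $P$ onto $\operatorname{span}\{\Phi(x_l)\}$ satisfies $\|Py\|^2\le C\,m\,\tau\,\Theta^2/d$.

*Proof.* **Good times.** Let $J=[T-1,T-\frac12]$. For a large constant $B$, let $\mathcal T$ be the set of $s\in J$ such that

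$$\int_0^TK(T-t)\,w(Y_t-Y_s)\,dt\le B\tau,\qquad\int_0^TK(T-t)\,\chi(Y_t)\,k(Y_t-Y_s)\,dt\ge\frac\tau B. \tag{9}$$

Fix $s\in J$. By (8), the first condition fails with probability at most $1/20$ when $B$ is large.

For the second condition, take an interval $J_s\subset J$ of length $\tau/2$ containing $s$. For $t\in J_s$ we have $\mathbf E\|Y_t-Y_s\|^2\le C\rho^2$, and Chebyshev's inequality gives $\Pr(\|Y_t\|^2>4d)\le2/(9d)$. So, for $d\ge18$, we have both $\chi(Y_t)=1$ and $k(Y_t-Y_s)\ge c$ with probability at least $39/40$. By Markov's inequality, with probability at least $19/20$ this holds on at least half of $J_s$. The second condition then holds for large $B$.

It follows that $\mathbf E|J\setminus\mathcal T|\le1/20$, so $|\mathcal T|\ge\frac14$ with probability at least $4/5$. By Lemma B.2, $\|z\|\le C\Theta$ with probability at least $19/20$. Let $E_1$ be the intersection of these two events, and set

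$$y_i=\int_{\mathcal T}\Psi(Y_s)\otimes\partial_i\Psi(Y_s)\,ds.$$

For $s\in\mathcal T$, (9) gives $\int_{\mathcal T}w(Y_t-Y_s)\,dt\le4B\tau$. Hence, for every $b\in L^2(\mathcal T;\mathbb R^d)$,

$$\iint_{\mathcal T^2}w(Y_t-Y_s)\,\|b(s)\|\,\|b(t)\|\,ds\,dt\le4B\tau\int_{\mathcal T}\|b\|^2. \tag{10}$$

**Proof of (a).** Taking the trace in (7) and using (10) gives $\|y\|^2\le Cd\tau/\rho^2=C\Theta^2$.

Next, $\langle\Phi(x),\Psi(x')\otimes\partial_i\Psi(x')\rangle=(x-x')_i\,k(x-x')/(2\rho^2)$. Multiply by $\chi(x)$, differentiate in $x_i$, and sum over $i$. The result is

$$\frac{k(x-x')}{2\rho^2}\Big[\chi(x)\Big(d-\frac{\|x-x'\|^2}{\rho^2}\Big)+\langle\nabla\chi(x),x-x'\rangle\Big]\ge\frac{d\,\chi(x)k(x-x')-Cw(x-x')}{2\rho^2}.$$

Put $x=Y_t$ and $x'=Y_s$, and integrate using (9):

$$\langle z,y\rangle\ge|\mathcal T|\,\frac\tau{2\rho^2}\Big(\frac dB-CB\Big).$$

This is at least $c\Theta^2$ once $d\ge2CB^2$, which fixes $d_0$.

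**Proof of (b).** For a unit vector $h\in\mathcal H$, put

$$b_i(s)=\langle\partial_i\Psi(Y_s),h\rangle,\qquad y_i[h]=\int_{\mathcal T}b_i(s)\Psi(Y_s)\,ds.$$

By Cauchy–Schwarz, (7) and (10),

$$\int_{\mathcal T}\|b\|^2=\Big\langle h,\int_{\mathcal T}\sum_ib_i(s)\,\partial_i\Psi(Y_s)\,ds\Big\rangle\le\Big(\frac{C\tau}{\rho^2}\int_{\mathcal T}\|b\|^2\Big)^{1/2}.$$

Thus $\int_{\mathcal T}\|b\|^2\le C\tau/\rho^2$. Using (10) again,

$$\sum_i\|y_i[h]\|^2=\iint_{\mathcal T^2}k^{1/2}(Y_t-Y_s)\,\langle b(s),b(t)\rangle\,ds\,dt\le\frac{C\tau^2}{\rho^2}=\frac{C\tau\Theta^2}d.$$

Let $(h_l)$ be an orthonormal basis of $\operatorname{span}\{\Psi(x_1),\dots,\Psi(x_m)\}$. It has at most $m$ elements. The range of $P$ lies in $\mathcal H\otimes\operatorname{span}\{h_l\}$, and the projection of $y_i$ onto that space is $\sum_ly_i[h_l]\otimes h_l$. Summing the last display over $l$ proves (b). ∎

### B.4 What the oracle reveals

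In the one-point model, take $\xi\sim N(0,\sigma^2)$ and put $\varsigma=\sigma$.

In the two-point model, put $\varsigma=c_0\sigma r$ and take $F(x,\xi)=f(x)+\varsigma\chi(x)\xi(x)$, where $\xi$ is an independent copy of $g$. Then

$$\mathbf E\|\nabla F-\nabla f\|^2=\varsigma^2\big(\|\nabla\chi\|^2+\chi^2d/\rho^2\big)\le C\varsigma^2/r^2.$$

So Assumption 1.2 holds for a small constant $c_0$.

Both oracles can be simulated from the following *auxiliary oracle*. At each of the one or two points $x$ of call $l$, it returns $(A\theta+\varsigma\theta_l)(\Phi(x))$, where $\theta_l$ is a fresh copy of $\theta$. To simulate the original oracle, multiply by $\chi(x)$ and add $\frac12\|x\|^2$. In the one-point model, also add an independent $N(0,\sigma^2(1-\chi(x)^2))$ variable, generated from the seed.

**Lemma B.4.** There are constants $c_1,c_2\in(0,1]$ with the following property. Let $d\ge d_0$, and suppose an algorithm makes $m$ calls to the auxiliary oracle, where $m\min(1,A^2/\varsigma^2)\le c_1d/\tau$. Then its output satisfies

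$$\Pr\big(\|\hat X-Y_T-Z_T\|\ge c_2A\Theta\big)\ge\tfrac35.$$

The minimum is read as $1$ when $\varsigma=0$.

*Proof.* Condition on the initial data, $W$ and the seed, and suppose $E_1$ holds. Let $P_l$ be the projection onto the span of the one or two vectors $\Phi(x)$ in call $l$. Let $P$ be the projection onto the span of these vectors over all calls.

Call $l$ reveals exactly the restriction of $A\theta+\varsigma\theta_l$ to the range of $P_l$. Moreover, $P_l$ is determined by the earlier answers. Gaussian conditioning, applied one call at a time, shows that given all the answers, $\theta$ is a Gaussian process with covariance operator

$$\Sigma=(I+\mathcal L)^{-1},\qquad\mathcal L=\frac{A^2}{\varsigma^2}\sum_{l=1}^mP_l.$$

If $\varsigma=0$, then $\Sigma=I-P$ instead.

In all cases $0\preceq I-\Sigma\preceq P$. If $\varsigma>0$, then also $I-\Sigma\preceq\mathcal L$. Applying Lemma B.3(b) to $P$ and to each $P_l$ gives

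$$\langle y,(I-\Sigma)y\rangle\le C\,m\min\Big(1,\frac{A^2}{\varsigma^2}\Big)\frac{\tau\Theta^2}d\le Cc_1\Theta^2.$$

Split $\langle z,y\rangle=\langle z,\Sigma y\rangle+\langle z,(I-\Sigma)y\rangle$. By Lemma B.3(a) and Cauchy–Schwarz,

$$c\Theta^2\le\langle z,\Sigma z\rangle^{1/2}\|y\|+\|z\|\,\langle y,(I-\Sigma)y\rangle^{1/2}\le C\Theta\,\langle z,\Sigma z\rangle^{1/2}+C\sqrt{c_1}\,\Theta^2.$$

For small $c_1$, this gives $\langle z,\Sigma z\rangle\ge c\Theta^2$.

Given the answers, $\hat X-Y_T-Z_T$ is therefore Gaussian, and its covariance has trace $t=A^2\langle z,\Sigma z\rangle\ge cA^2\Theta^2$. Let $\lambda_i$ be the eigenvalues of this covariance. Whatever the mean, the conditional probability that the squared norm is at most $t/100$ is at most

$$e\,\mathbf E\,e^{-100\|\hat X-Y_T-Z_T\|^2/t}\le e\prod_i(1+200\lambda_i/t)^{-1/2}\le\frac e{\sqrt{201}}<\frac15.$$

Since $\Pr(E_1)\ge\frac34$, the lemma follows. ∎

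### B.5 Proof of Theorem 2.1

By Lemma B.2 and Chebyshev's inequality, we can fix a small constant $a$ such that

$$\Pr\big(E_0\cap\{\|X_T-Y_T-Z_T\|>c_2A\Theta/2\}\big)\le0.1.$$

Note that $A\Theta=a\sqrt d\,r^{1+p/2}\mu(r)/\sqrt\Lambda$. Choose $r$ so that $c_2A\Theta=10\epsilon$, that is,

$$\sqrt d\,r^{1+p/2}\mu(r)=\frac{10}{ac_2}\,\epsilon\sqrt\Lambda.$$

For $\epsilon\le c\sqrt d$, we have $\Lambda\ge1$ and $r\le1$. Since $\mu$ is nondecreasing,

$$\epsilon/\sqrt d\le r_\beta\le r\le C\Lambda^{1/(p+2)}r_\beta. \tag{11}$$

In particular, $\log(e/r)\le2\Lambda$, as required.

Consider a discretization with error at most $\epsilon$ and expected cost at most $N$. Run it on our random potential through the auxiliary oracle, with exactly $m=\lfloor10N\rfloor$ calls. If it finishes early, add dummy calls. If it asks for more than $m$ calls, stop it and output $0$.

For each $\theta$ in $E_0$, the potential and the oracle are admissible. So, outside an event of probability at most $0.1+0.1+\frac1{16}+0.1<\frac25$, all of the following hold:

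- $E_0$ occurs;
- the algorithm is not stopped;
- $\|\hat X-X_T\|\le4\epsilon$;
- $\|X_T-Y_T-Z_T\|\le5\epsilon$.

In that case $\|\hat X-Y_T-Z_T\|\le9\epsilon<c_2A\Theta$. This is incompatible with the conclusion of Lemma B.4, so the hypothesis on $m$ in that lemma fails. Therefore

$$10N\ge c_1\frac d\tau\max\Big(1,\frac{\varsigma^2}{A^2}\Big).$$

Finally, $A^2\tau=r^2A^2\Theta^2\asymp r^2\epsilon^2$ and $\varsigma^2\asymp\sigma^2r^{2-2q}$. Hence

$$N\ge c\Big(\frac d{r^p}+\frac{\sigma^2d}{\epsilon^2r^{2q}}\Big).$$

The theorem follows from (11), because $p/(p+2)$ and $2q/(p+2)$ are both at most $\frac23$. ∎

## C Proofs for Section 3

### C.1 Contraction and moments

Let $S$ be symmetric with $\frac14I\preceq S\preceq\frac94I$. Define

$$\mathcal B(S)=-S\quad\text{if }p=2,\qquad\mathcal B(S)=\begin{pmatrix}-I&I\\I-S&-I\end{pmatrix}\quad\text{if }p=1.$$

For $p=1$, the quadratic form of $\mathcal B(S)$ at $(x,x')$ is $-\|x\|^2-\|x'\|^2+\langle x',(2I-S)x\rangle$, and $\|2I-S\|\le\frac74$. So in both cases

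$$\langle\delta,\mathcal B(S)\delta\rangle\le-\tfrac18\|\delta\|^2. \tag{12}$$

The difference of two solutions driven by the same $W$ satisfies $\dot\delta=\mathcal B(S_t)\delta$, where $S_t$ is an average of Hessians of $f$. For $p=1$, this is in the coordinates $(x,x+v)$ of [CCBJ].

Let $x^*$ minimize $f$. Strong convexity gives $\|x^*\|\le2\sqrt d$. Since $\mathbf E_\pi\langle\nabla f(x),x-x^*\rangle=d$, it also gives $\mathbf E_\pi\|x-x^*\|^2\le2d$. Comparing with a stationary solution $X^*$, whose position has law $\pi$, we obtain

$$\|X_t-X_t^*\|_{L_2}\le C\sqrt d\,e^{-t/8}. \tag{13}$$

The same bound holds for the velocities. Hence $X_t$, $V_t$ and $\nabla f(X_t)$ have $L_2$ norms at most $C\sqrt d$, uniformly in $t$. By (1) or (2), for all $s,t\ge0$,

$$\|X_t-X_s\|_{L_2}\le C\sqrt d\,|t-s|^{1/p}. \tag{14}$$

### C.2 Proof of Lemma 3.1

Let $\psi\in C^1(\mathbb R^d)$ be odd, with $\mathbf E\|\nabla\psi(u)\|^2<\infty$. If $\psi$ is bounded, Gaussian integration by parts gives

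$$\mathbf E(\|u\|^2-d)\psi^2=2\,\mathbf E\,\psi\langle u,\nabla\psi\rangle\le\tfrac12\mathbf E\|u\|^2\psi^2+2\,\mathbf E\|\nabla\psi\|^2.$$

Since $\mathbf E\psi=0$, the Poincaré inequality then gives

$$\mathbf E\|u\|^2\psi^2\le(2d+4)\,\mathbf E\|\nabla\psi\|^2. \tag{15}$$

Symmetric truncation extends (15) to unbounded $\psi$.

Write $\zeta=\big(\langle\nabla\tilde f(x)-G,u\rangle+\psi_0(u)+\psi_1\big)u$. Here $\psi_1$ collects the oracle noise, and

$$\psi_0(u)=\sum_j\omega_j\frac{f(x+j\nu u)-f(x-j\nu u)}{2j\nu}-\langle\nabla\tilde f(x),u\rangle.$$

The first term of $\zeta$ has mean $\nabla\tilde f(x)-G$ and second moment $(d+2)\|\nabla\tilde f(x)-G\|^2$.

The function $\psi_0$ is odd. Its gradient is the centered version of

$$\tfrac12\sum_j\omega_j\big[\nabla f(x+j\nu u)+\nabla f(x-j\nu u)\big],$$

and this vector is within $C\nu\|u\|$ of $\nabla f(x)$. Thus $\mathbf E\psi_0u=\mathbf E\nabla\psi_0=0$ and $\mathbf E\|\nabla\psi_0\|^2\le C\nu^2d$. By (15), $\mathbf E\|\psi_0u\|^2\le C\nu^2d^2$.

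The noise $\psi_1$ has mean zero given $u$. In the one-point model its conditional variance is at most $C\sigma^2/\nu^2$. In the two-point model it is an odd function of $u$ for each realization of the noise, and $\mathbf E\|\nabla_u\psi_1\|^2\le C\sigma^2$, so (15) applies. In both models, $\mathbf E\|\psi_1u\|^2\le C\sigma^2d\,\nu^{-2q}$. Combining the three terms proves the lemma. ∎

### C.3 Proof of Lemma 3.2

Put $\phi=\nabla\tilde f-\nabla f$. We first write $\phi$ as the divergence of a small matrix field.

**Lemma C.1.** We have $\frac14I\preceq\nabla^2\tilde f\preceq\frac94I$. There is a $C^2$ map $U:\mathbb R^d\to\mathbb R^d$ with bounded second derivatives such that $\Delta U=\phi$. With $H_{ij}=\partial_jU_i$,

$$\|H\|_\infty:=\sup_x\|H(x)\|\le C\nu^2\mu(\nu),\qquad\|\phi\|_\infty:=\sup_x\|\phi(x)\|\le C\nu\sqrt d\,\mu(\nu).$$

*Proof.* Let $m_s(x)=\mathbf E\nabla f(x+su)$. For $s>0$, we have $\partial_sm_s=s\Delta m_s$, and the second partial derivatives of $m_s$ are bounded by $2/s$. So $U=\sum_j\omega_j\int_0^{j\nu}s\,m_s\,ds$ has the stated regularity, and $\Delta U=\phi$. Also,

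$$H(x)=\nu^2\int_0^1t\sum_j\omega_jj^2\,\mathbf E\nabla^2f(x+j\nu tu)\,dt.$$

In the single-weight case, $\mu(\nu)\ge c$, and all the bounds follow from $\frac12I\preceq\nabla^2f\preceq2I$.

Otherwise, $\sum_j\omega_j=1$ and $\sum_j\omega_jj^l=0$ for $1\le l\le\beta-1$. Expand $\nabla f(x+su)$ in $s$ to degree $\beta-2$, with remainder at most $(s\|u\|)^{\beta-1}$. Expand $\nabla^2f(x+su)$ to degree $\beta-3$, with remainder at most $(s\|u\|)^{\beta-2}$. The polynomial terms cancel in $\phi$, in $H$, and in $\nabla^2\tilde f-\nabla^2f$. This leaves

$$\|\phi\|\le C(\nu\sqrt d)^{\beta-1},\qquad\|H\|\le C\nu^2(\nu\sqrt d)^{\beta-2},\qquad\|\nabla^2\tilde f-\nabla^2f\|\le C(\nu\sqrt d)^{\beta-2}.$$

The last quantity is at most $\frac14$ when $c_\beta$ is small. ∎

**The overdamped case.** Itô's formula gives

$$\int_{t_0}^{t_1}\phi(X_t)\,dt=U(X_{t_1})-U(X_{t_0})+\int_{t_0}^{t_1}(H\nabla f)(X_t)\,dt-\sqrt2\int_{t_0}^{t_1}H(X_t)\,dW_t.$$

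By Section C.1 and the Itô isometry, the right side has $L_2$ norm at most $C\sqrt d\,\|H\|_\infty$. Lemma C.1 gives the claim for $p=2$.

**The kinetic case.** By Lemma C.1 and the Markov property, it suffices to show that for every deterministic starting point and every $t_1\le1$,

$$\mathbf E\Big\|\int_0^{t_1}\phi(X_t)\,dt\Big\|^2\le C\sqrt d\,\|\phi\|_\infty\|H\|_\infty. \tag{16}$$

Write $\phi_t=\phi(X_t)$ and $H_t=H(X_t)$. For $\gamma\in C^2[0,1]$ with $\gamma(0)=\gamma'(0)=0$, define the random vector

$$\mathcal S[\gamma]=\frac12\int_0^1\big((\gamma''+2\gamma')(t)\,I+\gamma(t)\nabla^2f(X_t)\big)\,dW_t.$$

It is linear in $\gamma$, and $\|\mathcal S[\gamma]\|_{L_2}\le C\sqrt d\,\|\gamma''\|_{L^2[0,1]}$.

*Integration by parts.* Let $e_j$ be a coordinate vector. The shifted pair $(X+\delta\gamma e_j,\,V+\delta\gamma'e_j)$ has the same starting point as $(X,V)$. It solves (2) with $W$ replaced by $W+\int b^\delta\,dt$, where

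$$b^\delta=\tfrac12\big[\delta(\gamma''+2\gamma')e_j+\nabla f(X+\delta\gamma e_j)-\nabla f(X)\big].$$

The process $b^\delta/\delta$ is adapted and uniformly bounded, and it converges pointwise as $\delta\to0$. Let

$$L^\delta=\exp\Big(-\int_0^1\langle b^\delta,dW\rangle-\frac12\int_0^1\|b^\delta\|^2dt\Big).$$

By Girsanov's theorem and uniqueness in law, the shifted pair under the density $L^\delta$ has the law of $(X,V)$. Moreover, $(L^\delta-1)/\delta\to-\mathcal S[\gamma]_j$ in $L_2$.

If $\gamma(s)=0$, it follows that $\mathbf E\big[\phi_i(X_s)\,H_{ij}(X_t+\delta\gamma(t)e_j)\,L^\delta\big]$ does not depend on $\delta$. Differentiate at $\delta=0$ and sum over $i$ and $j$. Since $\sum_j\partial_jH_{ij}=\phi_i$,

$$\gamma(t)\,\mathbf E\langle\phi_s,\phi_t\rangle=\mathbf E\langle\phi_s,H_t\,\mathcal S[\gamma]\rangle. \tag{17}$$

*One dyadic interval.* Fix $\ell\in(0,\frac12]$. Let $\eta$ be a smooth function that vanishes near $0$, equals $1$ on $[\ell,1]$, and satisfies $|\eta'|\le C/\ell$ and $|\eta''|\le C/\ell^2$. For $s\in[\ell,2\ell]$, put $\gamma_s(t)=(t-s)\eta(t)$. Then

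$$\|\mathcal S[\gamma_s]\|_{L_2}\le C\sqrt d\,\ell^{-1/2},\qquad\|\mathcal S[\eta]\|_{L_2}\le C\sqrt d\,\ell^{-3/2}.$$

For distinct $s,t\in[\ell,2\ell]$, we have $\gamma_s(s)=0$, $\gamma_s(t)=t-s$ and $\gamma_s=\gamma_t+(t-s)\eta$. So (17) becomes

$$\mathbf E\langle\phi_s,\phi_t\rangle=\frac{\mathbf E\langle\phi_s,H_t\,\mathcal S[\gamma_t]\rangle}{t-s}+\mathbf E\langle\phi_s,H_t\,\mathcal S[\eta]\rangle.$$

Integrate over $s,t\in[\ell,2\ell]$ with $|t-s|>\delta$. In the first term, one factor depends only on $s$ and the other only on $t$. We can therefore apply (6) inside the expectation. Letting $\delta\to0$,

$$\mathbf E\Big\|\int_\ell^{2\ell}\phi_t\,dt\Big\|^2\le C\|\phi\|_\infty\|H\|_\infty\sqrt d\,\big(\ell\cdot\ell^{-1/2}+\ell^2\cdot\ell^{-3/2}\big)\le C\sqrt{\ell d}\,\|\phi\|_\infty\|H\|_\infty.$$

Summing the square roots over $\ell=2^{-j}t_1$, $j\ge1$, proves (16). ∎

### C.4 Proof of Theorem 3.1

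Put $\lambda=n\alpha$, $e_t=G_t-\nabla\tilde f(\hat X_t)$ and $Q_t=\mathbf E\|\zeta(\hat X_t,G_t)\|^2$, where $\zeta$ uses fresh randomness. Lemma 3.1 gives

$$Q_t\le2(d+2)\,\mathbf E\|e_t\|^2+C\Xi. \tag{18}$$

Fix $T$, and let

$$Q=\sup_{0\le t\le T}Q_t,\qquad\mathcal E=\sup_{0\le t\le T}\mathbf E\|\hat X_t-X_t\|^2.$$

Both are finite by Gronwall's inequality, because the jump rate is finite and the drift and jumps grow at most linearly in mean square.

For $t\ge0$, the compensated sum $M_t=\sum_{0<t_k\le t}\zeta_k+n\int_0^te_s\,ds$ is a martingale, and $\mathbf E\|M_t-M_s\|^2=n\int_s^tQ_{t'}\,dt'$. The algorithm can be written as

$$d\Gamma_t=\nabla\tilde f(\hat X_t)\,dt+\frac1n\,dM_t,\qquad dG_t=\lambda\big(\nabla\tilde f(\hat X_t)-G_t\big)dt+\alpha\,dM_t. \tag{19}$$

**The state error.** Let $R_t=\int_0^t\phi(X_s)\,ds+M_t/n$ and $b=\sqrt d\,\nu^{1+p/2}\mu(\nu)$. By Lemma 3.2, for $0\le s\le t\le T$,

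$$\|R_t-R_s\|_{L_2}\le C(1+t-s)\big(b+\sqrt{Q/n}\big).$$

Let $\delta_t$ be the difference between the computed and true states, in the coordinates of Section C.1. If $p=1$, identify $R$ with $(0,R)$. Then

$$d\delta_t=\mathcal B(S_t)\delta_t\,dt-dR_t,\qquad\delta_0=0,$$

where $S_t$ is the average of $\nabla^2\tilde f$ on the segment from $X_t$ to $\hat X_t$.

Let $\Pi(t,s)$ be the propagator of $\mathcal B(S_t)$. By Lemma C.1 and (12), both $\Pi(t,s)$ and $\partial_s\Pi(t,s)=-\Pi(t,s)\mathcal B(S_s)$ have norm at most $Ce^{-(t-s)/8}$. Since $R$ has finite variation, we may integrate by parts path by path:

$$\delta_t=-\Pi(t,0)R_t-\int_0^t\partial_s\Pi(t,s)\,(R_t-R_s)\,ds.$$

Therefore

$$\mathcal E\le C\,(b^2+Q/n). \tag{20}$$

**The gradient error.** On $[-1,0]$ the position is fixed. By (18) and the choice of $\alpha$,

$$\frac d{dt}\mathbf E\|e_t\|^2=n\big(-2\alpha\,\mathbf E\|e_t\|^2+\alpha^2Q_t\big)\le-\lambda\,\mathbf E\|e_t\|^2+C\lambda\alpha\Xi.$$

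Since $\mathbf E\|e_{-1}\|^2\le Cd$, we get $\mathbf E\|e_0\|^2\le Cde^{-\lambda}+C\alpha\Xi\le Cd\lambda^{-2/p}+C\alpha\Xi$.

For $t\ge0$, write $\hat g_t=\nabla\tilde f(\hat X_t)$. Solving the second equation in (19) gives

$$e_t=e^{-\lambda t}(e_0+\hat g_0-\hat g_t)+\lambda\int_0^te^{-\lambda(t-s)}(\hat g_s-\hat g_t)\,ds+\alpha\int_0^te^{-\lambda(t-s)}\,dM_s.$$

By (14), $\|\hat g_s-\hat g_t\|_{L_2}\le C\sqrt{\mathcal E}+C\sqrt d\,|t-s|^{1/p}$. The martingale term has second moment at most $\alpha^2nQ/(2\lambda)=\alpha Q/2$. Hence, for $t\le T$,

$$\mathbf E\|e_t\|^2\le\alpha Q+C\big(\alpha\Xi+\mathcal E+d\lambda^{-2/p}\big).$$

**Combining the bounds.** Insert this into (18). Since $2(d+2)\alpha=\frac12$, we obtain

$$Q\le C\big(\Xi+d\,\mathcal E+d^2\lambda^{-2/p}\big).$$

As $\lambda\asymp n/d$, inequality (20) becomes

$$\mathcal E\le C\Big(b^2+\frac\Xi n+d\Big(\frac dn\Big)^{1+2/p}\Big)+\frac{Cd}n\,\mathcal E.$$

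The last term is absorbed when $n/d$ exceeds a large constant. The resulting bound does not depend on $T$. Each arrival uses at most $2\beta$ calls, which gives the stated cost. ∎

## D Proofs for Sections 4 and 5

Replacing $\epsilon$ by $\epsilon/C$ changes each rate by a constant factor. For the upper bounds, it is therefore enough to reach mean squared error $C\epsilon^2$.

**Proof of Theorems 4.1 and 4.2.** By (4), each of the four rates equals

$$N_*=\frac d{r_2^{\,p}}+\frac{\sigma^2d}{\epsilon^2r_2^{2q}}.$$

The lower bounds are Theorem 2.1 with $\beta=2$.

For the upper bounds, apply Theorem 3.1 with $\beta=2$, $\nu=r_2\le1$ and $n=CN_*$. Recall that $d\,r_2^{2+p}=\epsilon^2$. Since $d/n\le r_2^{\,p}$, each of $d\nu^{2+p}$, $d(d/n)^{1+2/p}$ and $\nu^2d^2/n$ is at most $\epsilon^2$. The second term of $N_*$ gives $\sigma^2d\,\nu^{-2q}/n\le\epsilon^2$. This part of the argument holds for all $d\ge1$ and $\epsilon\le\sqrt d$. ∎

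**Proof of Corollary 4.3.** Use the parameters above with accuracy $\epsilon/2$, and take $T=C\Lambda$. By (13), $\|\hat X_T-X_T^*\|_{L_2}\le\epsilon$, and $X_T^*$ has law $\pi$. ∎

**Proof of Theorem 5.1.** Every potential admissible for $\beta\ge3$ is admissible for $\beta=2$. So the upper bounds of Theorems 4.1 and 4.2 remain valid. If $\epsilon\ge d^{-p/4}$, then $r_\beta=r_2$, and Theorem 2.1 matches them. This proves part 2, and part 1 in this range.

Now let $\epsilon\le d^{-p/4}$. By (4) and $\sigma\ge1$,

$$r_\beta^2\le\frac1d,\qquad\frac d{r_2^{\,p}}\le\frac d{\epsilon^2}\le\frac{\sigma^2d}{\epsilon^2}.$$

In the two-point model the noise term $\sigma^2d/\epsilon^2$ therefore dominates, and Theorem 2.1 again matches the upper bound. This completes part 1.

In the one-point model, Theorem 2.1 gives the lower bound with $N_*=\sigma^2d/(\epsilon^2r_\beta^2)$. For the upper bound, apply Theorem 3.1 with $\nu=r_\beta$ and $n=CN_*$. The first term of that bound equals $\epsilon^2$, by the definition of $r_\beta$. The second is at most $\epsilon^2$, because $n\ge d\,r_2^{-p}$. The third is at most $2\epsilon^2$, because $\nu^2d^2\le d\le\sigma^2d/\nu^2$.

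Substituting (4) into $N_*$ gives the two rates in part 3. ∎
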